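# The Error Bound for Sample Elicitation: An Envelope Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data bought from self-interested agents is useful only if the agents are paid to report it truthfully. Wei et al. (2021) base such payments on a variational estimate of an $f$-divergence. Their main theorem bounds the error of this estimate, for general function classes and for sparse ReLU networks. We give a short proof of both forms that imports only Hoeffding's inequality. The key observation is that a Hölder function of any order is uniformly close to a maximum of polynomials of fixed degree. A network can therefore approximate it by computing a fixed number of squares and taking a maximum, with no partition of unity. The proof also removes the restriction $d<2\beta$, needs no strong convexity, and saves a logarithmic factor.

## 1 Introduction

A learner who collects samples from a crowd needs a payment rule that discourages distortion. Wei et al. (2021) call this problem *sample elicitation*. Their mechanisms pay according to an estimated $f$-divergence, and their incentive guarantees follow in a few lines from a bound on the estimation error. For a $\beta$-Hölder optimal discriminator in dimension $d$, they bound the error of a sparse network estimator by $O(n^{-\beta/(2\beta+d)}\log^{7/2}n)$, with failure probability $\exp\{-n^{d/(2\beta+d)}\log^5 n\}$.

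Their proof first shows that the fitted discriminator converges, using strong convexity, a chaining inequality and peeling. It also imports the approximation theorem of Schmidt-Hieber (2020). The first part can be avoided by a known argument that compares optimal values instead of optimizers. The shortest proof we can assemble from the literature does this, and most of its work then lies inside the approximation theorem.

In this work we simplify that part as well. From the Taylor polynomial $T_z$ at each point $z$ of an $h$-net, we subtract a penalty of even degree $\ell\ge\beta$, and we form
$$\max_z\bigl\{T_z(x)-Ah^{\beta-\ell}\|x-z\|_2^\ell\bigr\}.$$
At distance more than $h$ from $z$, the penalty exceeds the Taylor error. Within distance $h$, both are $O(h^\beta)$. So the maximum is accurate everywhere. The network never locates the cell containing $x$, multiplies by a cutoff, or treats cell boundaries.

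**Related work.** The estimator, and the splitting of its error into an approximation term and a uniform deviation, appear in Nguyen et al. (2010). Sreekumar and Goldfeld (2022) and Sreekumar and Kato (2025) analyze neural estimators in this way, using entropy integrals. Wei et al. use the same comparison for a norm-controlled variant, and Schoenebeck and Yu (2020) exploit its one-sidedness in peer prediction. Our statistical step is the classical one-scale bracketing argument (see van de Geer, 2000), applied to a truncated conjugate. Our count of networks follows Schmidt-Hieber (2020).

On the approximation side, Yarotsky (2017) and Schmidt-Hieber (2020) multiply Taylor polynomials by a partition of unity. Lu et al. (2021) and Nagler (2026) obtain sharper width–depth tradeoffs by locating the cell, retrieving coefficients and repairing the boundaries. Nakada and Imaizumi (2020) take a maximum, but of sums of Taylor polynomials that have already been cut off. Our squaring network is a rewriting of Yarotsky's.

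Envelopes are well known at low smoothness. For $\beta\le1$ the idea is McShane's (1934). See Balázs (2025) for its use in estimation and Hong et al. (2026) for a ReLU realization. At second order it underlies max-plus and max-affine approximation (Gaubert et al., 2011; Park and Kim, 2026). We have not seen it used for arbitrary $\beta$.

**Notations.** We write $\mathbb P\phi=\int\phi\,d\mathbb P$ and $\sigma(y)=\max\{y,0\}$. All functions are measurable, and $\|\cdot\|_\infty$ is the supremum over the common support $\Omega\subset\mathbb R^d$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and the constants in the hypotheses. Throughout, $n\ge3$.

## 2 Preliminary

### 2.1 Sample Elicitation

Wei et al. give two mechanisms, each with constants $a,b>0$ and an estimate $\hat D$ of $D_f(q\|p)$.

**With ground truth samples.** Here $\mathbb P$ is the law of the reports and $\mathbb Q$ is the law of the ground truth, so that $\mathbb P=\mathbb Q$ under truthful reporting. The average payment is $a-b\hat D$.

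**With peer samples.** Here $\mathbb Q$ is the joint law of a report and its peer report, and $\mathbb P$ is the product of the marginals. The average payment is $a+b\hat D$.

### 2.2 $f$-divergence

Let $f:\mathbb R\to\mathbb R\cup\{\infty\}$ be convex with $f(1)=0$, and let $f^\dagger(y)=\sup_v\{yv-f(v)\}$. For distributions $\mathbb P,\mathbb Q$ with densities $p,q$, put
$$\theta^*=q/p,\qquad D=D_f(q\|p)=\mathbb P f(\theta^*),\qquad t^*=f'(\theta^*).$$
Let $\mathbb P_n$ and $\mathbb Q_n$ be the empirical distributions of $n$ i.i.d. draws from each. The two samples may depend on each other. For a function class $\Phi$, the estimator is
$$\hat D=\sup_{t\in\Phi}\bigl\{\mathbb Q_nt-\mathbb P_nf^\dagger(t)\bigr\}.\tag{1}$$
With peer samples, $\mathbb P_n$ is instead the product of the empirical marginals. This changes only the constants below, as shown in §C.

## 3 Sample Elicitation: From Estimation to Incentives

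### 3.1 Error Bound and Assumptions

The goal is a bound of the form
$$|\hat D-D|\le\epsilon(n)\quad\text{with probability at least }1-\delta(n).\tag{2}$$

**Assumption 3.1** (Bounded Ratio). For constants $0<\theta_0<\theta_1$, we have $\theta_0\le\theta^*\le\theta_1$ on $\Omega$.

**Assumption 3.2** (Differentiability). The function $f$ is finite and differentiable on $[\theta_0,\theta_1]$.

Wei et al. also require strong convexity and a Lipschitz derivative on this interval. We use neither.

**Assumption 3.3** (Hölder Condition). We have $\Omega\subset[-R,R]^d$ with $R\ge1$, and $\|t^*\|_\infty\le M$. For every $z\in\Omega$ there is a polynomial $T_z$ of degree at most $\beta$, with coefficients in $[-A,A]$, such that
$$|t^*(x)-T_z(x)|\le A\|x-z\|_2^\beta\qquad\text{for all }x\in\Omega.$$

By Taylor's theorem, this holds when $t^*$ lies in the $\beta$-Hölder ball of radius $M$ on a cube containing $\Omega$. That is the setting of the original proof.

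### 3.2 Incentive Guarantee

For completeness, we recall how Wei et al. use (2). A misreport applies one rule, possibly randomized, independently to each sample on the reporting side.

**Proposition 3.4.** Suppose (2) holds under truthful reporting and under a given misreport. In either mechanism, with probability at least $1-2\delta(n)$, the misreport raises the average payment by at most $2b\epsilon(n)$.

*Proof.* With $D$ in place of $\hat D$ there is no gain. In the first mechanism, $D\ge0$ always and $D=0$ under truthful reporting. In the second, $D$ is an $f$-mutual information, which processing one coordinate cannot increase (Kong and Schoenebeck, 2019). Now apply (2) twice. ∎

## 4 Estimation of $f$-divergence

We now state the two forms of the main theorem. They correspond to the theorems in Section 4 and Appendix A.1 of Wei et al.

### 4.1 Estimation via General Function Classes

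**Definition 4.1** (Bracketing Number). A bracket of size $\eta$ is a set $\{t:\underline t\le t\le\overline t\text{ on }\Omega\}$ with $\mathbb P(\overline t-\underline t)\le\eta$. We write $\mathcal N(\eta,\Phi)$ for the least number of such brackets that cover $\Phi$.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold. Suppose that $t^*\in\Phi$, that $\|t\|_\infty\le M$ for all $t\in\Phi$, and that $\log\mathcal N(\eta,\Phi)\lesssim\eta^{-\gamma}$ for some $\gamma>0$ and all $0<\eta\le1$. Then, with probability at least $1-\exp\{-n^{\gamma/(2+\gamma)}\}$,
$$|\hat D-D|\lesssim n^{-1/(2+\gamma)}.$$

The proof is in §A.1. Wei et al. word their entropy hypothesis with $L_2$ covering numbers, but their proof applies it as a bound on $L_2(\mathbb P)$ bracketing numbers. That bound implies ours, and we do not need their condition $\gamma<2$. With plain $L_2$ covering numbers the statement is false, as Example C.2 shows.

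### 4.2 Estimation via Deep Neural Networks

**Definition 4.3** (Sparse Networks). Let $k=(k_0,\dots,k_{L+1})$ with $k_0=d$ and $k_{L+1}=1$, and let $\sigma_v(y)=\sigma(y-v)$ coordinatewise. The class $\Phi_M(L,k,s)$ consists of the functions
$$\varphi(x)=W_{L+1}\sigma_{v_L}W_L\cdots\sigma_{v_1}W_1x,\qquad W_j\in\mathbb R^{k_j\times k_{j-1}},\quad v_j\in\mathbb R^{k_j},$$
with $\|\varphi\|_\infty\le M$, all parameters in $[-1,1]$, and at most $s$ nonzero parameters.

**Theorem 4.4.** Let Assumptions 3.1–3.3 hold, and put $N=n^{d/(2\beta+d)}$. Let $C_0$ be a sufficiently large constant and let $C_1\ge C_0$ be any constant. Take $\Phi=\Phi_M(L,k,s)$, where $k_1=d$ and
$$C_0\log n\le L\le C_1\log n,\qquad C_0N\le k_2,\dots,k_L\le C_1N,\qquad C_0(N+L)\le s\le C_1N\log n.$$
Then for every $u>0$, with probability at least $1-e^{-u}$,
$$|\hat D-D|\lesssim n^{-\beta/(2\beta+d)}\log^{3/2}n+\sqrt{u/n}.$$

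The proof is in §A.2. The architecture is that of Wei et al., with the constants in their $O(\cdot)$ notation made explicit. Choosing $u=N\log^5n$ gives (2) with
$$\delta(n)=\exp\{-n^{d/(2\beta+d)}\log^5n\},\qquad\epsilon(n)=O\bigl(n^{-\beta/(2\beta+d)}\log^{5/2}n\bigr).$$
This is their bound at their confidence level, with $\log^{5/2}n$ in place of $\log^{7/2}n$, for all $d$ and $\beta>0$.

## 5 Concluding Remarks

The error bound needs one good discriminator and a finite list of brackets. A maximum of penalized Taylor polynomials supplies the first, and rounding the weights supplies the second. Like the original theorem, our results concern the exact optimum in (1) and do not address how to compute it. We make no claim that the rates are optimal.

# Appendix

## A Proofs of Theorems

### A.1 Proof of Theorem 4.2

Let $I=[f'(\theta_0),f'(\theta_1)]$, an interval that contains the values of $t^*$. Both theorems rest on the following lemma, proved in §B.1.

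**Lemma A.1.** Let Assumptions 3.1 and 3.2 hold, let $\|t\|_\infty\le M$ for all $t\in\Phi$, and fix $t_0\in\Phi$ with values in $I$. For $\eta,u>0$, put
$$\Delta=2M(1+\theta_1)\sqrt{\frac{u+\log(4\mathcal N(\eta,\Phi))}{2n}}.$$
Then, with probability at least $1-e^{-u}$,
$$-2\theta_1\|t_0-t^*\|_\infty-\Delta\le\hat D-D\le\theta_1\eta+\Delta.$$

Take $t_0=t^*$, $\eta=n^{-1/(2+\gamma)}$ and $u=\eta^{-\gamma}$. Then $\Delta\lesssim\sqrt{\eta^{-\gamma}/n}=\eta$, which proves the theorem. ∎

### A.2 Proof of Theorem 4.4

We use two lemmas about the class $\Phi$ of the theorem, proved in §B.2 and §B.3.

**Lemma A.2.** Some $t_0\in\Phi$ takes values in $I$ and satisfies $\|t_0-t^*\|_\infty\lesssim N^{-\beta/d}$.

**Lemma A.3.** We have $\log\mathcal N(2/n,\Phi)\lesssim s\log^2n$.

Apply Lemma A.1 with this $t_0$ and $\eta=2/n$. With probability at least $1-e^{-u}$,
$$|\hat D-D|\lesssim N^{-\beta/d}+\frac1n+\sqrt{\frac{u+N\log^3n}{n}}.$$
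The theorem follows because $N^{-\beta/d}=\sqrt{N/n}=n^{-\beta/(2\beta+d)}$. ∎

## B Lemmas and Proofs

### B.1 Proof of Lemma A.1

The conjugate $f^\dagger$ can be infinite on part of $[-M,M]$, as it is for $f=-\log$. We therefore work with
$$g(y)=\max_{\theta_0\le v\le\theta_1}\{yv-f(v)\}.$$
This function is increasing and $\theta_1$-Lipschitz, and $g\le f^\dagger$. Equality holds for $y\in I$, since the concave function $v\mapsto yv-f(v)$ then peaks in $[\theta_0,\theta_1]$. Taking $v=\theta^*(x)$ gives, for every bounded $t$,
$$\mathbb Qt-\mathbb Pg(t)=\mathbb P[t\theta^*-g(t)]\le D,\qquad\text{with equality at }t=t^*.\tag{3}$$

Cover $\Phi$ by $\mathcal N=\mathcal N(\eta,\Phi)$ brackets, and clip their endpoints to $[-M,M]$. Apply Hoeffding's inequality (Lemma C.1) with $\xi=\Delta/(2M(1+\theta_1))$ to the following tails:

- the upper tail of $\mathbb Q_n\overline t$ and the lower tail of $\mathbb P_ng(\underline t)$, for each bracket;
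- the lower tail of $\mathbb Q_nt_0$ and the upper tail of $\mathbb P_ng(t_0)$.

The integrands have ranges of length at most $2M$ under $\mathbb Q$ and $2M\theta_1$ under $\mathbb P$. There are at most $4\mathcal N$ bad events, each of probability at most $e^{-u}/(4\mathcal N)$. Suppose that none occurs.

For any $t\in\Phi$ with bracket $[\underline t,\overline t]$, (3) gives
$$\mathbb Q_nt-\mathbb P_nf^\dagger(t)\le\mathbb Q_n\overline t-\mathbb P_ng(\underline t)\le\mathbb Q\overline t-\mathbb Pg(\underline t)+\Delta\le D+\mathbb Q(\overline t-\underline t)+\Delta.$$
Since $\mathbb Q(\overline t-\underline t)\le\theta_1\eta$, this is the upper bound. For the lower bound, use $f^\dagger(t_0)=g(t_0)$ and the equality case of (3):
$$\hat D\ge\mathbb Q_nt_0-\mathbb P_ng(t_0)\ge\mathbb P[t_0\theta^*-g(t_0)]-\Delta\ge D-2\theta_1\|t_0-t^*\|_\infty-\Delta.\qquad∎$$

### B.2 Proof of Lemma A.2

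Fix a power of two $\ell=2^r\ge\max\{\beta,2\}$, and let $h=N^{-1/d}\in[1/n,1]$.

**Step 1: the envelope.** Divide $[-R,R]^d$ into $O(N)$ cells of diameter at most $h$. Form $Z$ by choosing one point of $\Omega$ from each cell that meets $\Omega$. For $z\in Z$, let
$$\pi_z(x)=T_z(x)-Ah^{\beta-\ell}\|x-z\|_2^\ell.$$
For $x\in\Omega$ and $\rho=\|x-z\|_2/h$, Assumption 3.3 gives
$$-Ah^\beta(\rho^\beta+\rho^\ell)\le\pi_z(x)-t^*(x)\le Ah^\beta(\rho^\beta-\rho^\ell).$$
We have $\rho^\beta-\rho^\ell\le1$ for every $z$, and $\rho\le1$ for some $z$. Hence
$$\Bigl\|\max_{z\in Z}\pi_z-t^*\Bigr\|_\infty\le2Ah^\beta.\tag{4}$$

**Step 2: polynomials from squares.** Since $\ell$ is even, each $\pi_z$ is a polynomial of degree at most $\ell$, with coefficients $O(n^\ell)$. The powers $(w\cdot x+w_0)^\ell$ span the polynomials of degree at most $\ell$. Indeed, if a linear functional vanishes on all these powers, comparing coefficients in $(w,w_0)$ shows that it vanishes on every monomial. Fix a basis $\lambda_1^\ell,\dots,\lambda_J^\ell$, independent of $n$, with each $\lambda_i$ affine and scaled so that $|\lambda_i|\le1$ on the cube. Then
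$$\pi_z=\sum_{i=1}^Jc_{zi}\lambda_i^\ell,\qquad c_{zi}=O(n^\ell).$$

For $y_0=y\in[-1,1]$, define $y_{j+1}=|y_j|-2^{-j-1}$. By induction $|y_j|\le2^{-j}$. Squaring the recursion and telescoping gives
$$S(y):=\sum_{j=0}^{m-1}\bigl(2^{-j}|y_j|-4^{-j-1}\bigr)=y^2-y_m^2.$$
Thus $S$ maps $[-1,1]$ into itself and is within $4^{-m}$ of the square. Squaring is $2$-Lipschitz there, so the $r$-fold iterate satisfies $|S^{\circ r}(y)-y^\ell|\le\ell\,4^{-m}$.

Take $m=\lceil\ell\log_2n\rceil$ and set $\tilde\pi_z=\sum_ic_{zi}S^{\circ r}(\lambda_i)$. Then $\|\tilde\pi_z-\pi_z\|_\infty\lesssim n^{-\ell}\le h^\beta$. Write $[\tau_0,\tau_1]=I\cap[-M,M]$, and define
$$t_0=\min\Bigl\{\tau_1,\ \max\bigl\{\tau_0,\ \max_{z\in Z}\tilde\pi_z\bigr\}\Bigr\}.$$
The values of $t^*$ lie in $[\tau_0,\tau_1]$, so clipping does not increase the error. By (4), $\|t_0-t^*\|_\infty\lesssim h^\beta=N^{-\beta/d}$.

**Step 3: size of the network.** For now we ignore the bound on the parameters. The first hidden layer has the $d$ units $\sigma(x_i/(2R)+1/2)$, of which $x$ is an affine function on $\Omega$. Later layers store a number $y$ as the pair $\sigma(y),\sigma(-y)$. The next layer can then store any affine combination of the stored numbers and their absolute values.

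- The numbers $S^{\circ r}(\lambda_i)$ take $O(rm)$ layers of constant width and bounded parameters. For each $i$ we store only the current $y_j$ and a partial sum.
- One layer stores all the $\tilde\pi_z$. It has $O(N)$ parameters, each of size $O(n^\ell)$.
- The maximum and minimum of $y,y'$ are $(y+y')/2\pm|y-y'|/2$. We take maxima in pairs, halving the list in each round, and then clip. This uses $O(\log n)$ layers and $O(N)$ nonzero parameters in total, all bounded.

The output is $\sigma(t_0)-\sigma(-t_0)$, which needs no bias. The network has depth $O(\log n)$, width $O(N)$, and $O(N+\log n)$ nonzero parameters.

**Step 4: parameters in $[-1,1]$.** Let $B_j\ge1$ be the least power of two that bounds the parameters of hidden layer $j$ in absolute value. By Step 3, $\prod_jB_j=2^K$ with $K=O(\log n)$. Replace $W_j$ by $W_j/B_j$ and $v_j$ by $v_j/(B_1\cdots B_j)$. All parameters now lie in $[-1,1]$. Since $\sigma$ is positively homogeneous, the last hidden layer holds $2^{-K}\sigma(\pm t_0)$.

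Two layers with weights in $\{0,1\}$ double a nonnegative unit: make two copies, then add them. Repeat this $K$ times. Finally, add identity layers to reach depth $L$ and zero units to reach the widths $k$. The result has $O(N+L)$ nonzero parameters, so it belongs to $\Phi$ when $C_0$ is large enough. ∎

### B.3 Proof of Lemma A.3

Let $w=\max_jk_j=O(n)$. Round each parameter of a network in $\Phi$ toward zero to a multiple of $\kappa$. On $\Omega$, the units in layer $j$ of either network are bounded by $R(w+1)^j$, by induction. The largest difference $e_j$ between corresponding units therefore satisfies
$$e_0=0,\qquad e_j\le we_{j-1}+\kappa R(w+1)^j.$$
Hence $e_{L+1}\le(L+1)\kappa R(w+1)^{L+1}$. Choose $\kappa$ to make this bound equal to $1/n$, so that $\log(1/\kappa)\lesssim\log^2n$. The brackets $[\varphi-1/n,\varphi+1/n]$ around the rounded networks $\varphi$ then cover $\Phi$.

A rounded network has at most $s$ nonzero parameters. Each has at most $(L+1)(w+1)^2$ possible positions and $2/\kappa$ possible values. The number of brackets is thus at most
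$$\bigl(1+2(L+1)(w+1)^2/\kappa\bigr)^s=\exp\{O(s\log^2n)\}.\qquad∎$$

## C Auxiliary Results

**Lemma C.1** (Hoeffding, 1963). Let $U$ be the average of $n$ i.i.d. variables with values in an interval of length $c$, and let $\xi>0$. Each of the events $U-\mathbb EU>c\xi$ and $U-\mathbb EU<-c\xi$ has probability at most $e^{-2n\xi^2}$. The same holds with $\lfloor n/2\rfloor$ in place of $n$ in the exponent when $U$ is the average of $\psi(V_i,V_j)$ over $i\ne j$, where $V_1,\dots,V_n$ are i.i.d. and $\psi$ takes values in such an interval.

The second statement is needed only for peer samples. There the data are i.i.d. pairs $(X_i,Y_i)$, and $\mathbb P_n\phi=n^{-2}\sum_{i,j}\phi(X_i,Y_j)$. This is within $c/n$ of the average over $i\ne j$, whose mean is $\mathbb P\phi$. Lemma A.1 therefore holds with $\Delta$ multiplied by an absolute constant, and both theorems follow with $d$ the dimension of a pair.

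**Example C.2** (Plain $L_2$ covering does not suffice). Let $\mathbb P=\mathbb Q$ be uniform on $[0,1]$, with independent samples, and let $f(v)=(v-1)^2$. Then $D=0$, $t^*=0$ and $f^\dagger(0)=0$. Let $\Phi$ consist of $0$ and the continuous functions
$$t_{F,m}(x)=\sigma\bigl(1-2^m\operatorname{dist}(x,F)\bigr),\qquad m\in\mathbb N,\quad F\subset[0,1],\quad1\le|F|\le m.$$

Let $\eta\le1/2$. Since $\|t_{F,m}\|_{L_2}^2\le2m2^{-m}$, the function is within $\eta$ of $0$ unless $m=O(\log(1/\eta))$. For these small $m$, moving $F$ to a grid of mesh $\eta2^{-m}$ changes the function by at most $\eta$. The $L_2$ covering number is thus $\exp\{O(\log^2(1/\eta))\}$, which is $O(\exp\{\eta^{-\gamma}\})$ for every $\gamma>0$.

However, the two samples are almost surely disjoint. Taking $F$ to be the $\mathbb Q$-sample and $m$ large makes the objective in (1) equal to $1$. So $\hat D\ge1$ almost surely for every $n$, although $D=0$.
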